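# The Cost of Searching for Jump Points in Time-Varying Coefficient Models for Panel Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Time-varying effects in a fixed-effects panel can be estimated by step functions, each with its own jump points chosen from the data. We ask how large a $t$-statistic this choice can create. Let $K$ be the largest standardized error of a coefficient or a jump over all jump patterns, with $n$ units and $T$ periods. We take a fixed number of covariates, Gaussian errors, $T\to\infty$ and $\log T=o(n)$. For sub-Gaussian covariates in a well-conditioned design whose second moments have bounded variation in time, $K=\sqrt{2\log T}+O_p(1)$ whenever $T=o(n\log T)$. To first order, a search over exponentially many patterns then costs no more than reading the $T$ unrestricted estimates. In longer panels a second term, of order $\sqrt{T/n}$, can dominate. For centered Gaussian covariate vectors and errors that are i.i.d. over units and periods, we prove that $K$ is asymptotic to $\max\{\sqrt{2\log T},\,c_*\sqrt{T/n}\}$, where $c_*$ is the value of a random partition problem. A covariate with an alternating mean, which violates bounded variation, raises $K$ to order $\sqrt T$.

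**Keywords** Fixed effects · Jump points · Maximal inequality · Panel data · Post-selection inference

## 1 Introduction

Lin et al. [11] studied the collection of public pension contributions in 30 Chinese provinces. Estimating a separate effect of each risk factor in each year gave wide confidence intervals. They therefore let a penalty merge neighboring years, separately for each coefficient. The intervals became much narrower, and some effects became significant. Since the years to merge were chosen from the same data, it is natural to ask how much significance such a choice can produce on its own.

The model is
$$Y_{it}=f_t+\sum_{j=1}^p\beta_{t,j}X_{it,j}+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T, \tag{1.1}$$
where the $\alpha_i$ are fixed effects. Each of the $p+1$ coefficient paths has its own jump points, so the number of candidate models is exponential in $T$. We study the largest standardized error $K$ over all of them. Its quantiles are the critical values that remain valid under every selection rule, called post-selection inference (PoSI) constants by Berk et al. [3].

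Inference after selecting jump points in panels usually rests on an oracle property. This is so for the coefficient-specific jumps of [11], the common breaks of Qian and Su [13], and the kinks of Kaddoura [8]. That approach needs changes large enough to be found, and it is not uniform in the parameters [10]. Conditional methods [6, 7] dispense with large changes but are tied to a particular selection algorithm. For the mean of a single series, $K$ is essentially a scan statistic, of size $\sqrt{2\log T}$ [4, 15]. With covariates this reduction fails, because the estimate of one coefficient depends on the jump points of all the others.

The general PoSI bounds give $K=O_p(\sqrt T)$, and order $\sqrt{s\log(eT/s)}$ if only $s\le T$ jumps are allowed [2, 3]. Bachoc et al. [2] improve these bounds under a restricted isometry property. Their improvement is not available here, since the regressors for jumps at neighboring dates can have correlation tending to one.

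Under the conditions of Sect. 2, we reduce $\sqrt T$ to the larger of $\sqrt{2\log T}$ and a term of order $\sqrt{T/n}$. There is no restriction on the number or spacing of the jumps, and both terms are necessary. For centered i.i.d. Gaussian designs with any nonsingular covariance matrix, we find the exact first-order value of $K$. It has a phase transition at $T$ of order $n\log T$.

The main tool bounds the partial sums of a fitted path by the partial sums of the scores, uniformly over patterns. Shadrin [14] and Passenbrunner and Shadrin [12] proved knot-free bounds for scalar spline projections. Those bounds take absolute values before averaging, whereas we must keep the cancellation in the noise. Our proof uses an explicit version of the convex bodies employed for successive projections by Aharoni et al. [1] and for the Skorokhod problem by Dupuis and Ishii [5]. Grouping statistics by location and scale comes from multiscale testing [4], and treating the sample Gram matrix as a perturbation follows [2].

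Section 2 states the results, Sect. 3 gives examples, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 The Model and Main Results

Put $d=p+1$, $Z_{it}=(1,X_{it}')'$ and $b_t=(f_t,\beta_t')'$, with coordinates $j=0,\dots,p$. The increments are $\gamma_{t,j}=b_{t,j}-b_{t-1,j}$, where $b_0=0$. A *pattern* is a collection $S=(S_0,\dots,S_p)$ of subsets of $\{0,\dots,T-1\}$. It defines the space of paths
$$V_S=\{b:\ \gamma_{u+1,j}=0\text{ whenever }u\notin S_j\}.$$
The *pieces* of coordinate $j$ are the intervals $(u,u']$ between consecutive elements of $S_j\cup\{T\}$. The coefficient is constant on each piece and zero before the first one.

For residuals $r_{it}=Y_{it}-Z_{it}'b_t$, the least squares criterion of [11] is proportional to
$$\sum_i\sum_{s<t}(r_{it}-r_{is})^2=T\sum_{i,t}(r_{it}-\bar r_i)^2 .$$
It does not determine the level of $f$. We normalize $\sum_i\alpha_i=0$ and fit only patterns with $0\in S_0$. This convention affects neither the slopes nor the changes in $f$. Let $M$ be the orthogonal projection $r_{it}\mapsto r_{it}-\bar r_i+\bar r$. The estimator for pattern $S$ is then
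$$\widehat b^S=\arg\min_{b\in V_S}\|M(Y-Zb)\|^2,\qquad (Zb)_{it}=Z_{it}'b_t .$$
A SCAD solution whose nonzero increments all lie in the flat part of the penalty is of this form, as is any least squares refit after selection.

Let $\mathcal X$ denote the covariates and fixed effects, and define
$$K=\max_S\ \max_{\widehat\vartheta}\ \frac{|\widehat\vartheta-E(\widehat\vartheta\mid\mathcal X)|}{\operatorname{sd}(\widehat\vartheta\mid\mathcal X)} . \tag{2.1}$$
Here $\widehat\vartheta$ ranges over the levels $\widehat b^S_{t,j}$ and increments $\widehat\gamma^S_{t,j}$ that $S$ does not force to be zero. Let $K(t)$ be the same maximum for a single date $t$. As in [3], each estimate is centered at its target under the fitted pattern. This target is the true value whenever the true path lies in $V_S$.

Write $\Sigma_t=E(Z_{it}Z_{it}')$ and $\Gamma_{ts}=\operatorname{Cov}(Z_{it},Z_{is})$. Let $D=\operatorname{diag}(\Sigma_1,\dots,\Sigma_T)$, $\Gamma=(\Gamma_{ts})$ and $H=D-\Gamma/T$. Throughout, $p\ge1$ and $\kappa\ge1$ are fixed, $T\to\infty$, and $\log T=o(n)$. We use the following conditions.

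* **(C1)** The histories $(X_{i1},\dots,X_{iT})$ are i.i.d. over $i$, and $E\exp(X_{it,j}^2/\kappa)\le2$.
* **(C2)** $H\succeq\kappa^{-1}I$, and $\Sigma_t\preceq\kappa I$ for all $t$.
* **(C3)** $\sum_t\|\Sigma_{t+1}-\Sigma_t\|\le\kappa$ and $\max_t\sum_s\|\Gamma_{t,s+1}-\Gamma_{ts}\|\le\kappa$.
* **(C4)** Given $\mathcal X$, the vector of all errors is centered Gaussian, and its covariance matrix has eigenvalues in $[\kappa^{-1},\kappa]$.

The errors may thus be heteroskedastic and correlated over time and units.

**Theorem 1** *Under (C1)–(C4), there is a random variable $\zeta=O_p(1)$ such that*
$$K\le\max\Big\{\sqrt{2\log T},\ \zeta\sqrt{T/n}\Big\}+O_p(1).$$
*For any nonrandom date $t$,*
$$K(t)\le\sqrt{2\log\log T}+O_p\big(1+\sqrt{T/n}\big).$$

**Theorem 2** *Assume (C1), (C2) and (C4).*

*(a) $K\ge\sqrt{2\log T}-o_p(1)$.*

*(b) If $\operatorname{Var}(X_{i,t+1,1}-X_{it,1})\ge\kappa^{-1}$ for all $t$, then $\sqrt{T/n}\,/K=O_p(1)$.*

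*(c) If $|E(X_{i,t+1,1}-X_{it,1})|\ge\kappa^{-1}$ for all $t$, then both $K/\sqrt T$ and $\sqrt T/K$ are $O_p(1)$.*

Under (C1)–(C4) and $T=o(n\log T)$, the two theorems give
$$K=\sqrt{2\log T}+O_p(1).$$
Take any critical value that exceeds $\sqrt{2\log T}$ by a diverging amount, however slowly it diverges. The resulting intervals cover all their targets with probability tending to one, whatever rule selected the pattern and whatever the sizes of the true jumps.

The second term arises because sample cross-moments of the regressors fluctuate by $n^{-1/2}$ between periods. Merging two periods for one coefficient therefore moves the $t$-statistic of another, time-constant coefficient by about $(nT)^{-1/2}$. A search can align order $T$ such decisions.

To give the exact size of this effect, let $\Sigma=\operatorname{diag}(1,\Sigma_X)$ with $\Sigma_X$ positive definite, and put $a_j=\Sigma^{1/2}e_j$. Take $A\subset\{0,\dots,p\}$ and an interval $B$ of periods. Give each $j\in A$ its own partition of $B$ into intervals. Consider the paths $\sum_{j\in A}b_{t,j}a_j$ in which each $b_{\cdot,j}$ is constant on the intervals of its partition. Let $\mathcal P_A(B)$ be the set of orthogonal projections onto such spaces. For independent $N(0,I_d)$ vectors $\xi_t,\eta_t$, define
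$$W_A(B)=\max_{\Pi\in\mathcal P_A(B)}\xi'\Pi\eta,\qquad c_A=\lim_{m\to\infty}\frac{EW_A((0,m])}{m},\qquad c_*=\max_{|A|=p}c_A .$$
When $A$ has one element, $c_A$ is the universal constant
$$c_1=\lim_{m\to\infty}\frac1m\,E\max\sum_{I}\frac{(\sum_{t\in I}\xi_t)(\sum_{t\in I}\eta_t)}{|I|}.$$
In this formula $\xi_t,\eta_t$ are scalar, and the maximum is over partitions of $(0,m]$ into intervals $I$.

**Theorem 3** *Suppose that the $X_{it}$ are i.i.d. $N(0,\Sigma_X)$ over $i$ and $t$, with $\Sigma_X$ fixed and positive definite. Suppose that, given $\mathcal X$, the errors are i.i.d. $N(0,\sigma^2)$. Then the limits $c_A$ exist, $1/(2\pi)\le c_*\le p/2$, and*
$$\frac{K}{\max\{\sqrt{2\log T},\ c_*\sqrt{T/n}\}}\longrightarrow1\quad\text{in probability.}$$
*If $\Sigma_X$ is diagonal, then $c_*=pc_1$.*

In this design, the search is free to first order if and only if $\limsup T/(n\log T)\le2/c_*^2$.

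The upper bounds rest on a deterministic inequality. For a path $y=(y_1,\dots,y_T)$ in $\mathbb R^d$, integers $\tau,t\in[0,T]$ and $\ell\ge0$, put
$$y[\tau,t]=\sum_{s\le t}y_s-\sum_{s\le\tau}y_s,\qquad \|y\|_{\tau,\ell}=\max_{t\ne\tau}\frac{|y[\tau,t]|}{\ell+|t-\tau|}.$$
For a positive definite matrix $G$, let $R^G_Sy$ be the unique $b\in V_S$ such that $Gb-y$ is orthogonal to $V_S$.

**Proposition 1** *Under (C2) and (C3), there is a constant $C$, depending only on $p$ and $\kappa$, such that*
$$\|R^H_Sy\|_{\tau,\ell}\le C\|y\|_{\tau,\ell}$$
*for every pattern $S$, every path $y$, every $\tau$, and $0\le\ell\le T$.*

The right side does not involve $S$, and for noise it is of order $\ell^{-1/2}$ when $\ell\ge1$. One random variable therefore controls all the population fits at a given location and scale.

## 3 Examples

*Autoregressive covariates and errors.* In Setting 1 of [11], the covariates and errors are independent Gaussian autoregressions with coefficient $1/2$, started at zero. Each has variance $\sigma_t^2=\frac43(1-4^{-t})$ and a covariance matrix with eigenvalues in $[4/9,4]$. Hence $H\succeq(1-4/T)I$. The autocovariance $2^{-|t-s|}\sigma^2_{\min(t,s)}$ is bounded and unimodal in $s$, and $\sigma_t^2$ is monotone, so (C3) holds. Theorems 1 and 2(a, b) show that $K$ has exact order $\sqrt{\log T}+\sqrt{T/n}$.

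*An explicit critical value.* In the setting of Theorem 3, the value
$$(1+\epsilon)\max\Big\{\sqrt{2\log T},\ \tfrac p2\sqrt{T/n}\Big\}$$
gives simultaneous coverage tending to one for every $\epsilon>0$. It requires no knowledge of $\Sigma_X$ and no enumeration of patterns. Any consistent estimator may replace $\sigma$.

*A seasonal covariate.* Let $p=1$ and $X_{it}=(-1)^t+e_{it}$, with the $e_{it}$ and the errors independent standard normal. Conditions (C1), (C2) and (C4) hold. By Theorem 2(c), $K$ has order $\sqrt T$, however large $n$ is. Thus (C3) cannot be dropped from Theorem 1.

## 4 Conclusion

Under (C1)–(C4), choosing separate jump points for each coefficient adds only a bounded amount to the simultaneous critical value when $T=o(n\log T)$. Much longer panels, or seasonal covariates, allow the choice to produce large $t$-statistics even when every true coefficient is zero.

The results are asymptotic in $T$. The constants in Theorem 1 grow quickly with $p$ and $\kappa$, so they give no numerical correction for a panel as short as the pension data. The lower bounds concern the worst selection rule, and we do not claim that SCAD attains them. We have also used exact conditional standard deviations. Uniform consistency of sandwich standard errors over all patterns, and the numerical value of $c_1$, remain open.

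## Appendix

Constants $C$ depend only on $p$ and $\kappa$. We write $\|y\|_q$ for the $\ell_q$ norm of $(|y_t|)_t$. Note that $\|y\|_{\tau,\ell}\le\|y\|_\infty=\max_\tau\|y\|_{\tau,0}$.

On $V_S$, each level or increment in (2.1) equals $g'b$ for a *contrast* $g$ of one of the forms
$$e_j1_I/|I|,\qquad e_j\big(1_{I'}/|I'|-1_I/|I|\big),$$
where $I$ is a piece of coordinate $j$ and $I'$ is the next piece. The *scale* $r$ of $g$ is the length of the shortest piece involved. Its *location* $u$ is any chosen integer in the closure of $I$ in the first case, and the common endpoint in the second. For every path $b$,
$$|g'b|\le\frac{4(\ell+|u-\tau|+r)}{r}\,\|b\|_{\tau,\ell},\qquad g'R_S^Gg=\max_{c\in V_S\setminus\{0\}}\frac{(g'c)^2}{c'Gc}\ge\frac1{\|G\|\,r}. \tag{A.1}$$
For the first bound, write the sum over each piece as a difference of two partial sums from $\tau$. For the second, take $c$ to be $e_j$ times the indicator of the shortest piece.

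### Proof of Proposition 1

In Lemmas 1 and 2, $\Sigma$ is a fixed positive definite matrix with unit diagonal. All lengths in these two lemmas, including those in $\|\cdot\|_{\tau,\ell}$, refer to $\langle x,y\rangle=x'\Sigma y$. Put $v=\max_j\{(\Sigma^{-1})_{jj}\}^{1/2}\ge1$ and $L=(3v)^d$. Each $e_j$ is at distance at least $1/v$ from the span of the others, so $|x_j|\le v|x|$.

**Lemma 1** *Let $b\in V_S$, let $x(t)=x_0+b[0,t]$, and let $h$ be affine on $[s,s']$. Suppose that $|\langle x(t),e_j\rangle|\le h(t)$ for every $j$ and every $t\in[s,s']$ lying in $S_j\cup\{s,s'\}$. Then $|x(t)|\le Lh(t)$ at all integers in $[s,s']$.*

*Proof.* Let $Q_A$ project onto the orthogonal complement of $\{e_j:j\in A\}$. Put $\theta_0=0$ and $\theta_k=(3v)^{k-d}$ for $1\le k\le d$. Define
$$N(x)=\max_{|A|<d}\frac{|Q_Ax|}{(1-\theta_{|A|}^2)^{1/2}}\ \ge|x|.$$
We claim that if $A$ attains this maximum and $j\notin A$, then
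$$|\langle x,e_j\rangle|\ge N(x)/L. \tag{A.2}$$
Normalize $N(x)=1$ and put $k=|A|$. Then $|Q_Ax|^2=1-\theta_k^2$, so $|x-Q_Ax|\le\theta_k\le\theta_{k+1}/(3v)$. Also $|Q_{A\cup\{j\}}x|^2\le1-\theta_{k+1}^2$, including when $k+1=d$. The component of $x$ along $Q_Ae_j$ thus has squared length at least $\theta_{k+1}^2-\theta_k^2\ge\frac89\theta_{k+1}^2$. Since $|Q_Ae_j|\ge1/v$,
$$|\langle x,e_j\rangle|\ge\frac{(\sqrt8-1)\theta_{k+1}}{3v}\ge\frac{\theta_1}{3v}=\frac1L .$$

Suppose now that $N(x(t))-Lh(t)$ has a positive maximum, and let $t$ be its last maximizer. By (A.2), $t$ is not an endpoint. Let $A$ attain $N(x(t))$. Again by (A.2), $A$ contains every $j$ with $t\in S_j$. Hence $Q_A(b_{t+1}-b_t)=0$, and $Q_Ax(t)$ is the midpoint of $Q_Ax(t-1)$ and $Q_Ax(t+1)$. It follows that
$$2N(x(t))\le N(x(t-1))+N(x(t+1)).$$
Since $h$ is affine, $t+1$ is also a maximizer, a contradiction. □

**Lemma 2** *Suppose that $0\in S_j$ for all $j$. Let $P$ be the orthogonal projection onto $V_S$ for the inner product $\sum_t\langle y_t,\tilde y_t\rangle$. For all $\tau$ and all $\ell\ge0$,*
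$$\|Py\|_{\tau,\ell}\le L(1+2v)^d\|y\|_{\tau,\ell}.$$

*Proof.* The normal equations are
$$\langle(Py-y)[u,u'],e_j\rangle=0\qquad\text{for }u,u'\in S_j\cup\{T\}. \tag{A.3}$$

*Step 1: $\ell=0$ and $\tau\in S_j\cup\{T\}$ for all $j$.* Apply Lemma 1 on each side of $\tau$, with $x(t)=(Py)[\tau,t]$ and $h(t)=|t-\tau|\,\|y\|_{\tau,0}$. Its hypothesis follows from (A.3). We obtain $\|Py\|_{\tau,0}\le L\|y\|_{\tau,0}$.

*Step 2: $\ell=0$ and $0<\tau<T$.* Let $r_j$ be the distance from $\tau$ to $S_j\cup\{T\}$. Add $\tau$ to every $S_j$. Then remove it from those with $r_j>0$, in decreasing order of $r_j$. It suffices to show that each removal multiplies the bound by at most $1+2v$.

Let $V\supset\tilde V$ be the spaces before and after the removal for coordinate $j$, with projections $P,\tilde P$. Put $Jb=b_{\tau+1,j}-b_{\tau,j}$, and let $\phi$ be the shortest element of $V$ with $J\phi=1$. Then $\phi\perp\tilde V$ and
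$$\tilde Py=Py-(JPy)\phi .$$
Averaging over the two pieces adjacent to $\tau$ gives $|JPy|\le2v\|Py\|_{\tau,0}$. We show that $\|\phi\|_{\tau,0}\le1$.

Comparison with $\pm e_j$ times the indicator of the shorter adjacent piece gives $\sum_t|\phi_t|^2\le r_j$. Put $\Phi(t)=\phi[\tau,t]$. By the Cauchy–Schwarz inequality, $|\Phi(t)|\le|t-\tau|$ when $|t-\tau|\ge r_j$.

Now let $0<|t-\tau|<r_j$ and $t\in S_k$. Then $r_k<r_j$, so $k\neq j$ and $\tau$ is still a jump point of coordinate $k$. The path equal to $e_k$ between $\tau$ and $t$, and zero elsewhere, lies in $\tilde V$. Thus $\langle\Phi(t),e_k\rangle=0$. This holds for every $k$ that can jump at $t$, so $\Phi(t)$ is orthogonal to $\Phi(t+1)-2\Phi(t)+\Phi(t-1)$. Consequently
$$2|\Phi(t)|\le|\Phi(t-1)|+|\Phi(t+1)|.$$
So $|\Phi|$ is convex on $[\tau-r_j,\tau]$ and on $[\tau,\tau+r_j]$. It vanishes at $\tau$ and is at most $r_j$ at the outer endpoints. Hence $|\Phi(t)|\le|t-\tau|$ on these intervals too.

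*Step 3: $\ell>0$.* Let $\|y\|_{\tau,\ell}=1$. Write $y=y^1+y^2$, where
$$y^2[\tau,t]=\frac{\ell}{\ell+|t-\tau|}\,y[\tau,t].$$
Then $\|y^1\|_{\tau,0}\le1$ and $|y^2[\tau,t]|\le\ell$. Steps 1 and 2 apply to $y^1$. By (A.3), Lemma 1 applies on $[0,T]$ to $x(t)=y^2[\tau,0]+(Py^2)[0,t]$ with $h=\ell$. It gives $|(Py^2)[\tau,t]|\le2L\ell$. Adding the two bounds proves the lemma. □

We return to Euclidean lengths.

**Lemma 3** *Suppose that $\kappa^{-1}I\preceq\Sigma_t\preceq\kappa I$ and $\sum_t\|\Sigma_{t+1}-\Sigma_t\|\le\kappa$. Then $\|R_S^Dy\|_{\tau,\ell}\le C\|y\|_{\tau,\ell}$ for all $S$, $\tau$ and $\ell\ge0$.*

*Proof.* First let $0\in S_j$ for all $j$. If $\Sigma_t\equiv\Sigma$, then $R^D_Sy=P(\Sigma^{-1}y)$. After rescaling the coordinates, Lemma 2 gives a bound $C_0=C_0(p,\kappa)$.

Suppose next that the total variation of $\Sigma_t$ is at most $\epsilon=1/(4C_0)$, and put $D_1=I_T\otimes\Sigma_1$. Summation by parts gives $\|(D-D_1)b\|_{\tau,\ell}\le2\epsilon\|b\|_{\tau,\ell}$. The path $b=R_S^Dy$ satisfies $b=R_S^{D_1}\{y-(D-D_1)b\}$. The bound therefore holds with $2C_0$.

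In general, divide the periods into $m\le1+\kappa/\epsilon$ intervals, each with internal variation at most $\epsilon$. Add their left endpoints, including $0$, to every $S_j$. The problem then splits over the intervals. For one interval, let $\tau'$ be the point of its closure nearest to $\tau$, and put $\ell'=\ell+|\tau-\tau'|$. On that interval $\ell'+|t-\tau'|=\ell+|t-\tau|$, so the restriction of $y$ has $(\tau',\ell')$-norm at most $2\|y\|_{\tau,\ell}$. Summing over the intervals between $\tau$ and $t$ gives the bound $4mC_0$ for the enlarged pattern.

Remove the at most $dm$ added points one at a time, leaving the zeros until last. Removing $u$ imposes $g'b=0$ for a contrast with location $u$ and some scale $r$. The solution operator $R$ becomes
$$R-\frac{Rgg'R}{g'Rg}.$$
Up to a constant, the partial sums of $g$ are $-\psi(t)e_j$. Here $\psi(u)=1$, and $\psi$ falls linearly to zero across the adjacent pieces and vanishes beyond them. It is convex and monotone on each side of $u$, so
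$$|\psi(t)-\psi(\tau)|\le\min\Big\{1,\ \frac{|t-\tau|}{r},\ \frac{|t-\tau|}{|u-\tau|}\Big\}.$$
Thus $\|g\|_{\tau,\ell}\le2/(\ell+|u-\tau|+r)$. By (A.1), one removal turns an operator bound $B$ into at most $B+8\kappa B^2$. The number of removals is bounded, which proves the lemma. □

We now include the fixed effects. Since $\Gamma\succeq0$, (C2) gives $\Sigma_t\succeq\kappa^{-1}I$, so Lemma 3 applies. Also $\|\Gamma_{ts}\|\le\kappa$. The path $b=R_S^Hy$ satisfies $b=R_S^D(y+\Gamma b/T)$, and
$$\|\Gamma b/T\|_\infty\le\kappa T^{-1/2}\|b\|_2\le\kappa^2\|y\|_\infty .$$
Hence $R_S^H$ is bounded in $\|\cdot\|_\infty$, uniformly in $S$. Next, with $b^0=R_S^Dy$,
$$R_S^Hy=b^0+R_S^H(\Gamma b^0/T).$$
Summation by parts, (C3) and $\ell\le T$ give
$$\|\Gamma b^0/T\|_\infty\le2\kappa T^{-1}\max_t|b^0[0,t]|\le8\kappa\|b^0\|_{\tau,\ell}.$$
Lemma 3 and the bound in $\|\cdot\|_\infty$ complete the proof. □

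### Proof of Theorem 1

Let $\widehat H=Z'MZ/n$. Its blocks are $1\{t=s\}\widehat\Sigma_t-\widehat\Gamma_{ts}/T$, where hats denote sample moments over $i$ with divisor $n$. Put
$$\Delta=\widehat H-H,\qquad\delta_t=\|\widehat\Sigma_t-\Sigma_t\|,\qquad\delta_{ts}=\|\widehat\Gamma_{ts}-\Gamma_{ts}\|.$$
By (C1) and Bernstein's inequality [16],
$$\delta=\max_t\delta_t+\max_{t,s}\delta_{ts}=O_p\big(\sqrt{\log T/n}\big)=o_p(1).$$
The eighth moments of $\delta_t$ and $\delta_{ts}$ are at most $Cn^{-4}$, so
$$\zeta_0=\sqrt n\,\Big\{\Big(T^{-1}\sum_t\delta_t^8\Big)^{1/8}+\Big(T^{-2}\sum_{t,s}\delta_{ts}^8\Big)^{1/8}\Big\}=O_p(1).$$

The operator $\Delta$ has norm at most $\delta$ on both $\ell_2$ and $\ell_\infty$. We work conditionally on $\mathcal X$, on the event that $\delta$ is below a small constant. Then $\widehat H$ has eigenvalues in $[1/(2\kappa),2\kappa]$. Writing $\widehat R_S=R_S^{\widehat H}$, we have
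$$\widehat R_Sy=R_S^H(y-\Delta\widehat R_Sy). \tag{A.4}$$
By Proposition 1, $\widehat R_S$ is bounded on $\ell_\infty$, uniformly in $S$. It is also bounded on $\ell_2$, and hence on $\ell_8$ by the Riesz–Thorin theorem.

Let $z=n^{-1/2}Z'M\varepsilon$. This vector is conditionally Gaussian, with covariance between $\kappa^{-1}\widehat H$ and $\kappa\widehat H$. Moreover
$$\sqrt n\,\{\widehat b^S-E(\widehat b^S\mid\mathcal X)\}=\widehat R_Sz.$$
The statistics in (2.1) are thus the absolute values of the standard normal variables
$$U_{S,g}=g'\widehat R_Sz\big/\operatorname{sd}(g'\widehat R_Sz\mid\mathcal X).$$

Assign $(S,g)$ to the *cell* $(\tau,\ell)$ if $\ell$ is the power of two with $\ell\le r<2\ell$, and $\tau$ is the multiple of $\ell$ with $\tau\le u<\tau+\ell$. There are at most $2T/\ell$ cells of scale $\ell$. Let $K_{\tau,\ell}$ be the maximum of $|U_{S,g}|$ in a cell.

By (A.1), the variance of $g'\widehat R_Sz$ is at least $\kappa^{-1}g'\widehat R_Sg\ge1/(4\kappa^2\ell)$. Also $|g'b|\le12\|b\|_{\tau,\ell}$ for every $b$. Proposition 1 and (A.4) now give
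$$K_{\tau,\ell}\le C\sqrt\ell\,\Big(\|z\|_{\tau,\ell}+\max_S\|\Delta\widehat R_Sz\|_{\tau,\ell}\Big).$$

The covariance of $z$ is at most $CI$. By Jensen's inequality, $E(\|z\|_{\tau,\ell}\mid\mathcal X)$ is at most a constant times its value for independent standard normal vectors. Doob's inequality on the ranges $|t-\tau|\le2^k\ell$ bounds that value by
$$C\sum_{k\ge0}(2^k\ell)^{-1/2}\le C\ell^{-1/2}.$$
For the second term, Hölder's inequality gives
$$\|\Delta b\|_{\tau,\ell}\le\ell^{-1/4}\|\Delta b\|_4\le\ell^{-1/4}\zeta_0n^{-1/2}T^{1/8}\|b\|_8.$$
We have $\max_S\|\widehat R_Sz\|_8\le C\|z\|_8$, and $E(\|z\|_8\mid\mathcal X)\le CT^{1/8}$. Therefore
$$E(K_{\tau,\ell}\mid\mathcal X)\le C+(\ell/T)^{1/4}\omega,\qquad\omega=C\zeta_0\sqrt{T/n}. \tag{A.5}$$

By Gaussian concentration, $K_{\tau,\ell}$ exceeds its conditional mean by $s$ with probability at most $e^{-s^2/2}$. Over any $m$ cells, the largest excess is therefore at most $\sqrt{2\log m}+O_p(1)$.

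Fix $x\in(0,1]$, and let $K^{(x)}$ be the maximum over contrasts of scale $r\le xT$. There are at most $4T$ cells with $\ell\le\sqrt T$, and at most $4\sqrt T$ others. Hence
$$K^{(x)}\le\max\big\{\sqrt{2\log T}+T^{-1/8}\omega,\ \sqrt{\log T}+x^{1/4}\omega\big\}+O_p(1).$$
Put $\mu=\max\{\sqrt{2\log T},4x^{1/4}\omega\}$. The second entry is at most $\mu$, since $2^{-1/2}+1/4<1$. The first is at most $\mu+1$ if $\omega\le T^{1/8}$. Otherwise it is at most $4x^{1/4}\omega$ for large $T$. With $\zeta=4C\zeta_0$, which does not depend on $x$, we obtain
$$K^{(x)}\le\max\big\{\sqrt{2\log T},\ x^{1/4}\zeta\sqrt{T/n}\big\}+O_p(1). \tag{A.6}$$
Taking $x=1$ proves the first assertion.

Every contrast entering $K(t)$ can be given the location $t-1$. Only one cell per scale then occurs, so there are at most $1+\log_2T$ cells. The second assertion follows from (A.5) and concentration. □

### Proof of Theorem 2

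The eigenvalue bounds for $\widehat H$ and $\operatorname{Cov}(z\mid\mathcal X)$ did not use (C3), so they remain valid.

(a) Take the unrestricted pattern and the $T$ levels of coordinate 1. Their correlation matrix has bounded operator norm. Each row therefore has at most $C\log^2T$ entries exceeding $\rho=1/\log T$ in absolute value. We can select $m\ge T/(C\log^2T+1)$ levels whose pairwise correlations are at most $\rho$. By Slepian's inequality [16], their standardized maximum is stochastically at least
$$\sqrt{1-\rho}\,\max_{k\le m}N_k+\sqrt\rho\,N_0=\sqrt{2\log T}+o_p(1),$$
where the $N_k$ are independent standard normal.

(b) For $F\subset\{1,\dots,\lfloor T/2\rfloor\}$, consider the following pattern. All slopes are free but constant in time, and $f$ is unrestricted except that $f_{2m-1}=f_{2m}$ for $m\in F$.

Let $q_m\in\mathbb R^{nT}$ equal $(2n)^{-1/2}$ in period $2m$, its negative in period $2m-1$, and zero elsewhere. Let $M_\emptyset$ be the projection removing all unit and time effects. The projection removing the unit effects and the restricted $f$ is
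$$M_F=M_\emptyset+\sum_{m\in F}q_mq_m'.$$
With $X$ the $nT\times p$ covariate matrix, the centered slope estimator is $G_F^{-1}h_F$, where $G_F=X'M_FX$ and $h_F=X'M_F\varepsilon$.

The form $\beta'G_F\beta$ is the minimum of $nb'\widehat Hb$ over the allowed $f$, with the slopes held at $\beta$. So the eigenvalues of $G_F$ lie between $nT/(2\kappa)$ and $2\kappa nT$. Each slope estimator then has standard deviation at most $C/\sqrt{nT}$. It follows that $|h_F|\le CK\sqrt{nT}$ for every $F$.

Let $x_m$ be the first coordinate of $X'q_m$, and let $\nu_m=q_m'\varepsilon$. Compare $F=\{m:x_m\nu_m>0\}$ with its complement. This gives
$$\sum_m|x_m\nu_m|\le CK\sqrt{nT}. \tag{A.7}$$
By the Berry–Esseen theorem, $P(|x_m|\le a)\le C(a+n^{-1/2})$. By (C4), $P(|\nu_m|\le a)\le Ca$. Markov's inequality shows that at least half the terms in (A.7) exceed $a^2$, with probability at least $1-C(a+n^{-1/2})$. Since $a>0$ is arbitrary, (b) follows.

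(c) Now $|Ex_m|\ge\sqrt{n/2}/\kappa$ and $\operatorname{Var}(x_m)\le C$. Thus $P\{|x_m|\le\sqrt n/(2\kappa)\}\to0$ uniformly in $m$. The same argument applied to (A.7) gives $\sqrt T/K=O_p(1)$. Conversely, the covariance of $z$ is bounded below, so $K\le C\|z\|_2=O_p(\sqrt T)$. □

### Proof of Theorem 3

Conditions (C1)–(C4) hold, and we may take $\sigma=1$. Replace $Z_{it}$ by $\Sigma^{-1/2}Z_{it}$. Then $V_S$ consists of paths $\sum_jb_{t,j}a_j$, and a contrast for coordinate $j$ is orthogonal, in each period, to every $a_k$ with $k\ne j$. Let $\Pi_S$ be the Euclidean projection onto $V_S$. Lemma 3 for constant $\Sigma_t$, together with (A.1), gives
$$\frac{|g'\Pi_Sy|}{\|\Pi_Sg\|_2}\le C\sqrt r\,\|y\|_{u,r}\le Cy^*,\qquad y^*=\max_{s<t}\frac{|y[s,t]|}{\sqrt{t-s}}. \tag{A.8}$$
Deleting one element of one $S_j$ removes the direction $\Pi_Sg$ for some contrast $g$. So *one addition or deletion changes $\Pi_Sy$ by at most $Cy^*$ in $\ell_2$*. The same is true on any subinterval of time.

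*Step 1: the constants.* Partitions can be concatenated, so
$$W_A((0,t])\ge W_A((0,s])+W_A((s,t]).$$
For $\Pi\in\mathcal P_A(B)$, the map $2\Pi-I$ is an isometry of paths in $\operatorname{span}\{a_j:j\in A\}$. This gives $EW_A(B)\le|A||B|/2$. Kingman's theorem [9] says that a stationary ergodic superadditive process with linearly bounded means, divided by its length, converges almost surely and in mean to a constant. Hence $c_A$ exists, $c_A\le|A|/2$, and almost surely
$$W_A((0,T])=c_AT+o(T),\qquad\max_{B\subset(0,T]}\{W_A(B)-c_A|B|\}\le o(T). \tag{A.9}$$
The second statement follows from the first and superadditivity.

Adding a time-constant coordinate changes $\Pi\eta$ by at most $C\eta^*=O_p(\sqrt{\log T})$. Thus $c_A$ is nondecreasing in $A$. For one coordinate and two periods, the option to merge gains the positive part of a product of independent standard normal variables. This has mean $1/\pi$, so $c_1\ge1/(2\pi)$. If $\Sigma_X$ is diagonal, the projections split by coordinate and $c_A=|A|c_1$.

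*Step 2: an expansion for long pieces.* Put $k_{nT}=\max\{\sqrt{2\log T},c_*\sqrt{T/n}\}$ and fix $x\in(0,1)$. All bounds in this step are uniform over $(S,g)$ with scale $r>xT$.

Let $w=\sqrt T\,\Pi_Sg/\|\Pi_Sg\|_2$. By (A.8),
$$|w'y|\le Cx^{-1/2}\max_t|y[0,t]|\qquad\text{for every }y.$$
The partial sums of $y$ are arbitrary, so summation by parts gives
$$\|w\|_\infty+\sum_t|w_{t+1}-w_t|\le Cx^{-1/2}. \tag{A.10}$$
Taking $y=z$ instead gives $w'z=O_p(\sqrt T)$.

Write $\widehat H-I=n^{-1/2}\Xi-\widehat\Gamma/T$, where $\Xi$ is block diagonal with blocks $\Xi_t=\sqrt n(\widehat\Sigma_t-I)$. We have $\|\widehat H-I\|=o_p(1)$ and $\sum_t\|\Xi_t\|^2=O_p(T)$. An $n\times pT$ standard Gaussian matrix has norm $O_p(\sqrt n+\sqrt T)$ [16], so $\|\widehat\Gamma\|=O_p(1+T/n)$.

The path $b=\widehat R_Sz$ satisfies $b=\Pi_S\{z-(\widehat H-I)b\}$. Also $g'\widehat R_Sg=\{1+o_p(1)\}\|\Pi_Sg\|_2^2$. Hence
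$$U_{S,g}=\{1+o_p(1)\}\,T^{-1/2}\big(w'z-n^{-1/2}w'\Xi b+w'\widehat\Gamma b/T\big).$$
Let $z_t^0=n^{-1/2}\sum_iZ_{it}\varepsilon_{it}$. Then $E\|z-z^0\|_2^2=E\operatorname{tr}\widehat\Gamma/T\le p$. Since $\|b\|_2=O_p(\sqrt T)$, we get $\|b-\Pi_Sz^0\|_2=o_p(\sqrt T)$. By (A.10), $\|\Xi w\|_2=O_p(\sqrt T)$. The term containing $\widehat\Gamma$ contributes $O_p(T^{-1/2}+\sqrt T/n)$. Therefore
$$U_{S,g}=-(nT)^{-1/2}\Psi_{S,g}+o_p(k_{nT}),\qquad\Psi_{S,g}=w'\Xi\,\Pi_Sz^0. \tag{A.11}$$
A conditional Gaussian union bound also gives $(z^0)^*=O_p(\sqrt{\log T})$.

*Step 3: Gaussian approximation.* Let $|A|\le p$, and let $h$ be a unit vector orthogonal to $E_A=\operatorname{span}\{a_j:j\in A\}$. For $a,\tilde a\in E_A$,
$$E\{(a'Z_{it})(\tilde a'Z_{it})(h'Z_{it})^2\}=a'\tilde a-2(e_0'a)(e_0'\tilde a)(e_0'h)^2=a'\tilde a .$$
The last equality holds because $e_0'h=0$ if $0\in A$, and $e_0'a=0$ otherwise.

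The projections of $\Xi_th$ and $z_t^0$ onto $E_A$ thus form a normalized sum of $n$ i.i.d. centered vectors with identity covariance. These pairs are i.i.d. over $t$. The central limit theorem and equality of second moments give convergence in quadratic Wasserstein distance. We can therefore couple the pairs with the projections of $(\xi_t,\eta_t)$ so that the total squared difference is $o_p(T)$.

Projections are contractions, so (A.9) and the symmetry $\xi\mapsto-\xi$ yield
$$\max_{\Pi\in\mathcal P_A(B)}\Big|\sum_{t\in B}(\Xi_th)'(\Pi z^0)_t\Big|\le c_A|B|+o_p(T) \tag{A.12}$$
uniformly in $B$, with equality up to $o_p(T)$ for $B=(0,T]$. The left side is Lipschitz in $h$ with constant $O_p(T)$. A finite net makes (A.12) uniform in $h$ as well.

*Step 4: the upper bound.* Fix $\epsilon>0$. By (A.10), we can divide time into at most $N=N(x,\epsilon)$ intervals $B$, each of length at most $xT$, within which $w$ has variation at most $\epsilon$. The intervals may depend on $(S,g)$.

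Let $A_B$ be the set of coordinates having a piece contained in $B$. Such a piece $I$, of coordinate $j$ say, is too short to occur in $g$. Hence $g'(a_j1_I)=0$. Since $a_j1_I\in V_S$, also $w'(a_j1_I)=0$. Thus $|w_t'a_j|\le C\epsilon$ for $t\in B$ and $j\in A_B$. There is consequently a vector $h_B$, orthogonal to $a_j$ for all $j\in A_B$, with $|w_t-h_B|\le C\epsilon$ on $B$. It is zero if $A_B$ contains every coordinate.

Add the left endpoints of the intervals to every $S_j$. Within each $B$, delete the coordinates outside $A_B$, each of which has at most two pieces there. These are at most $3dN$ additions and deletions. By (A.8), $\Pi_Sz^0$ is within $o_p(\sqrt T)$ in $\ell_2$ of a path equal to $\Pi_Bz^0$ on each $B$, with $\Pi_B\in\mathcal P_{A_B}(B)$. Now (A.12) gives
$$|\Psi_{S,g}|\le c_*\sum_B|h_B||B|+\epsilon O_p(T)+o_p(T)\le c_*T+\epsilon O_p(T)+o_p(T),$$
where we used $\sum_t|w_t|\le\sqrt T\|w\|_2=T$. The $O_p(T)$ terms do not depend on $\epsilon$.

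Let $\epsilon\to0$ and combine this bound with (A.11) and (A.6). We find
$$K\le\max\big\{k_{nT},\ x^{1/4}\zeta\sqrt{T/n}\big\}+o_p(k_{nT}).$$
Since $\zeta=O_p(1)$ and $x$ is arbitrary, $K\le\{1+o_p(1)\}k_{nT}$.

*Step 5: the lower bound.* Choose $A$ with $|A|=p$ and $c_A=c_*$, and let $j$ be the remaining coordinate. Take $S_j=\{0\}$, and let every other $S_k$ range over the sets containing $0$. Let $g$ be the level contrast of coordinate $j$.

This $g$ is constant in time, so it lies in $V_S$. Hence $w_t\equiv h$ for a unit vector $h\perp E_A$ that does not depend on $S$. One deletion turns $\Pi_S$ into an element of $\mathcal P_A((0,T])$, and every element arises in this way. The equality case of (A.12), with (A.11), gives
$$K\ge c_*\sqrt{T/n}-o_p(k_{nT}).$$
Theorem 2(a) supplies the other term of the maximum. □
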